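# What the Polynomial Strategy Estimates in Bunching Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial strategy of Chetty et al. (2011) fits one polynomial to both sides of a kink, although the two sides come from different counterfactual densities. This paper finds what it estimates as the degree grows slowly with the sample size. Suppose that optimization errors stay inside the excluded window and that the densities are analytic on explicit regions of the complex plane. Then the fit switches from one density to the other at a point $K_*$ that depends only on the window and the fitted range. The unadjusted estimator converges to the gap between the two counterfactual distribution functions at $K_*$. In a symmetric design this gap is the true bunching mass, so the estimator is consistent without a structural model. The customary proportional adjustment then makes it inconsistent by an explicit factor. If the densities are only real-analytic and the design is symmetric, the true mass still lies between the lower and upper limits of the expected estimates. For symmetric designs, under further conditions on the densities, we bound the bias at every degree and find the degrees at which the Wald interval is valid.

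## 1 Introduction

The bunching method infers behavioral responses from the mass of individuals who locate at a kink in an incentive schedule (Saez, 2010). Bunchers are usually scattered around the cutoff, so their mass has to be estimated. The standard tool is the polynomial strategy of Chetty et al. (2011). It excludes a window around the cutoff, fits a polynomial to the rest of the histogram, and subtracts the fitted mass in the window from the observed mass. An iterative proportional adjustment then inflates the data on the right until the fitted and observed totals agree.

Recent work has been critical of this strategy. The data reveal the prekink counterfactual density $f_0$ on the left and the postkink density $f_1$ on the right. No single curve describes both, and they are generally not proportional. Bertanha et al. (2023) give a counterexample, and Goff (2026) shows that the proportionality assumption is incoherent as usually applied. Song (2024) repairs the method. He assumes analytic counterfactuals, lets the degree grow, and uses a structural model to transform the right-hand data before fitting.

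This paper asks what the *unrepaired* estimator converges to when the densities are analytic and the degree grows. The answer is

$$F_1(K_*)-F_0(K_*),$$

where $F_0,F_1$ are the counterfactual distribution functions and $K_*$ is an explicit point of the window. The polynomial continues $f_0$ up to $K_*$ from the left and continues $f_1$ down to $K_*$ from the right (Theorem 1). This requires each density to be analytic on one closed lobe of a figure-eight curve, as polynomial densities and finite Gaussian mixtures are. It also requires optimization errors to be confined to the window, which we assume throughout.

The true bunching mass is $F_1(K)-F_0(K)$, where $K$ is the cutoff. The unadjusted estimator is therefore consistent when $K_*=K$, for slowly growing degrees. This equality holds whenever the window and the fitted range are both symmetric about the cutoff. No restriction is needed on heterogeneity in responses.

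Two consequences follow when $K_*=K$ (Theorem 4). First, the proportional adjustment multiplies a consistent estimate by a factor below one. Second, the fitted density at the cutoff converges to the average of $f_0(K)$ and $f_1(K)$. In the isoelastic model this turns the small kink approximation into a trapezoid rule. Its relative error is of second order in the size of the kink, whereas using the true $f_0(K)$ generally leaves a first-order error.

We then vary the smoothness condition. If the densities are merely real-analytic, the fitted curves can explode. In a symmetric design, however, the expected estimates cannot converge to a wrong value (Theorem 2). For densities analytic on a disc, we bound the bias in symmetric designs at every degree, uniformly in the width of the window (Theorem 3).

Consistency does not justify conventional inference. Under the conditions of Theorem 1, in a symmetric design with $f_0'(K)\ne f_1'(K)$, the rate is at best $1/\log n$. Among logarithmically bounded degrees, the Wald interval is both valid and shrinking only in a band whose width is of order $\log\log n$ (Theorem 5).

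The tools come from approximation theory. Convergence of polynomial approximants inside level curves of a Green function is classical (Walsh, 1969), as is the growth of orthogonal polynomials on several intervals (Widom, 1969). The critical point of the Green function governs best uniform approximation of piecewise analytic functions (Fuchs, 1978; Eremenko and Yuditskii, 2011). Shen and Strang (1999) found an error-function transition for equiripple filters, and Theorem 1(i) is a least-squares counterpart of their observation. To our knowledge, the limit of the bunching estimator, its bias expansion and Theorem 2(ii) are new.

Section 2 sets up the model. Section 3 studies the expected value of the estimator, and Section 4 its sampling behavior. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Notation

We write $\mathbb P_n$ for the empirical measure and $\Phi$ for the standard normal distribution function. A polynomial has *order* $k$ if its degree is less than $k$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(S)$, with $S$ the fitted region defined below. Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ may depend on the design and the densities. They never depend on $k$ or $n$.

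## 2 Econometric Framework

### 2.1 Counterfactual Choices

A *design* consists of numbers $a<K_0<K<K_1<b$. The excluded window is $W=(K_0,K_1)$. The fitted region is $S=S_0\cup S_1$, with $S_0=[a,K_0]$ and $S_1=[K_1,b]$. The design is *symmetric* if $W=(K-h,K+h)$ and $[a,b]=[K-H,K+H]$.

Let $Y^*(0)$ and $Y^*(1)$ be the choices under the prekink and postkink schedules. Let $Y^*$ be the desired choice under the kinked schedule, and $Y$ the observed choice.

**Assumption 1.**

(i) $Y^*=Y^*(0)$ if $Y^*(0)<K$, and $Y^*=Y^*(1)$ if $Y^*(1)>K$. These events are disjoint, and $Y^*=K$ outside them.

(ii) $Y\in W$ if $Y^*\in W$, and $Y=Y^*$ otherwise.

(iii) Each $Y^*(d)$ has distribution function $F_d$ and a density $f_d$ that is continuous and positive on $[a,b]$. The data are $n$ independent copies of $Y$.

Goff (2026, Lemma 1) and Song (2024, Proposition 1) derive part (i) from utility maximization. We impose no structural equation linking the two counterfactual choices.

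Under Assumption 1, $Y$ has density $f=f_d$ on $S_d$. For $y\in W$,

$$B(y):=F_1(y)-F_0(y)=\mathbb P(Y\in W)-\int_{K_0}^y f_0-\int_y^{K_1}f_1.\tag{1}$$

The bunching mass is $\mathbb P(Y^*=K)=B(K)$, as in Goff (2026).

### 2.2 Polynomial Strategy

Let $P_0,P_1,\dots$ be the orthonormal polynomials on $S$, with positive leading coefficients. The least-squares fit of order $k$ to a function $g$ is $\Pi_kg=\sum_{j<k}\langle g,P_j\rangle P_j$. As the bin width tends to zero, the fitted curve and the *unadjusted estimator* become

$$\hat p_k=\sum_{j<k}\mathbb P_n[P_j\mathbf 1_S]\,P_j,\qquad \hat B_k=\mathbb P_n(W)-\int_W\hat p_k.\tag{2}$$

Their means are $p_k=\Pi_kf$ and $B_k=\mathbb P(Y\in W)-\int_Wp_k$. Proposition 1 treats positive bin widths.

The proportional adjustment starts from $\hat B^{(0)}=0$. At step $s$, it multiplies the frequencies on $S_1$ by $1+\hat B^{(s-1)}/\mathbb P_n(S_1)$ and refits. Let $\hat A_k$ be the value of $\int_W\hat p_k$ when $\mathbf 1_S$ is replaced by $\mathbf 1_{S_1}$ in (2), and let $A_k$ be its mean. By linearity,

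$$\hat B^{(s)}=\hat B_k-\hat\lambda_k\hat B^{(s-1)},\qquad \hat\lambda_k=\hat A_k/\mathbb P_n(S_1).\tag{3}$$

The *adjusted estimator* is the fixed point $\hat B_k^{\rm adj}=\hat B_k/(1+\hat\lambda_k)$. Song (2024, Appendix C) expresses it as an instrumental variables estimator and notes that the iteration needs to be a contraction. We write $\lambda_k=A_k/\mathbb P(Y\in S_1)$.

### 2.3 Isoelastic Example

In the isoelastic model with elasticity $\theta_0>0$ and tax rates $\tau_0<\tau_1$,

$$Y^*(1)=e^{-\Delta}Y^*(0),\qquad \Delta=\theta_0\log\frac{1-\tau_0}{1-\tau_1}.$$

Here $B(y)$ is the mass that would bunch if the cutoff were moved to $y$.

Suppose that $a>0$ and $Y^*(0)$ is uniform on $[0,\bar y]$, with $\bar y>e^\Delta b$. Then $f_0$ and $f_1$ are different constants on $[a,b]$, so no polynomial fits $f$ exactly. In a symmetric design, only the even part of $f$ about $K$ affects $\int_Wp_k$ and $p_k(K)$. That part is constant. Hence, for every $k\ge1$,

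$$B_k=B(K),\qquad p_k(K)=\frac{f_0+f_1}2,\qquad \lambda_k=\frac h{H-h},\qquad \frac{B_k}{1+\lambda_k}=\Big(1-\frac hH\Big)B(K).$$

The unadjusted estimator is unbiased, and the adjustment removes a share $h/H$ of the bunching mass. The results below extend this pattern to analytic densities.

## 3 Identification

### 3.1 The Splitting Point

Let $q(y)=(y-a)(y-K_0)(y-K_1)(y-b)$, which is positive on $W$. Define

$$K_*=\frac{\int_Wy\,q(y)^{-1/2}dy}{\int_Wq(y)^{-1/2}dy},\qquad v=\sqrt{q(K_*)},\qquad \gamma=\int_{K_0}^{K_*}\frac{K_*-y}{\sqrt{q(y)}}\,dy.$$

These numbers involve neither the densities nor the cutoff. In a symmetric design,

$$K_*=K,\qquad v=hH,\qquad \gamma=\tfrac12\log\frac{H+h}{H-h}.$$

Let $G$ be the Green function of $\mathbb C\setminus S$ with pole at infinity. It is continuous on $\mathbb C$, zero on $S$ and harmonic elsewhere, and $G(z)-\log|z|$ is bounded at infinity. We use two classical facts (Widom, 1969, §14; Walsh, 1969, Chapter IV).

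**(G1)** On $W$, $G'(y)=(K_*-y)/\sqrt{q(y)}$, so $\max_WG=G(K_*)=\gamma$. Harmonic measure at infinity has density $|y-K_*|/(\pi\sqrt{|q(y)|})$ on $S$.

**(G2)** The curve $\{G=\gamma\}$ is a figure eight. Its open lobes $\Omega_0\supset[a,K_*)$ and $\Omega_1\supset(K_*,b]$ are the components of $\{G<\gamma\}$, and their closures meet only at $K_*$. Each higher level set is an analytic Jordan curve enclosing both lobes.

**Assumption 2.** $f_0$ and $f_1$ are real-analytic on $[a,b]$.

**Assumption 3.** For $d=0,1$, the restriction of $f_d$ to $[a,b]\cap\overline\Omega_d$ extends holomorphically to a neighborhood of $\overline\Omega_d$.

Assumption 2 is a qualitative version of the analyticity conditions in Pollinger (2023) and Song (2024). Both assumptions hold for every design when the densities agree on $[a,b]$ with entire functions.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $k\to\infty$.*

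*(i) With $\Phi_k(y)=\Phi\big((y-K_*)\sqrt{k/v}\big)$, uniformly on $W$,*

$$p_k=(1-\Phi_k)f_0+\Phi_kf_1+O(k^{-1/2}).$$

*(ii) There is a bounded sequence $d_k$, depending only on the design, such that*

$$B_k=B(K_*)-\frac{d_kB'(K_*)+\tfrac12vB''(K_*)}{k}+O(k^{-3/2}).$$

*In a symmetric design $d_k=0$, so*

$$B_k=B(K)-\frac{hH\{f_1'(K)-f_0'(K)\}}{2k}+O(k^{-3/2}).$$

The fitted curve thus estimates $f_0$ only to the left of $K_*$. To the right it estimates $f_1$. By (1), this is exactly the curve that should be subtracted from the window when $K_*=K$.

The condition $K_*=K$ cannot be dropped: in the uniform example, $B(K_*)/B(K)=K_*/K$. Changing the window or the fitted range on one side only can therefore change the estimand itself.

### 3.2 Real-Analytic Densities

We now drop Assumption 3, so that the densities may have complex singularities arbitrarily close to $[a,b]$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

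*(i) If $\sup_k\sup_W|p_k|<\infty$, then $B_k\to B(K_*)$. If some $f_d$ has no holomorphic extension from $S_d$ to $\Omega_d$, then $\limsup_k(\sup_W|p_k|)^{1/k}>1$.*

*(ii) In a symmetric design,*

$$\liminf_kB_k\le B(K)\le\limsup_kB_k,$$

$$\liminf_kp_k(K)\le\frac{f_0(K)+f_1(K)}2\le\limsup_kp_k(K).$$

Part (i) shows that Assumption 3 is close to necessary. Analyticity on the closed lobes keeps the fitted curves bounded, and boundedness requires analyticity on the open lobes.

Part (ii) bears on the practice of checking estimates across degrees. In a symmetric design, if $B_k$ converges at all, it converges to the true bunching mass. This concerns the whole sequence; a finite table of degrees need not bracket the truth. The proof shows that, when $(B_k)$ is bounded on one side, $B(K)$ is a limit of weighted averages of the $B_k$ with nonnegative weights.

### 3.3 Finite Degrees

Theorem 1 fixes the window and lets $k$ grow. Applications often combine a narrow window with a moderate degree. The next bound covers that case.

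**Theorem 3.** *Let Assumption 1 hold in a symmetric design. Suppose that $f_0,f_1$ extend holomorphically from $[a,b]$ to a neighborhood of the disc $|z-K|\le2H$. Let $|\cdot|_*$ denote the maximum modulus on this disc. There is an absolute constant $C$ such that, for all $k\ge1$ and $0<h<H$,*

$$|B_k-B(K)|\le Ch\Big\{\frac{|f_1-f_0|_*}k+2^{-k/2}\big(|f_0|_*+|f_1|_*\big)\Big\},\qquad \Big|A_k-\int_K^{K_1}f_1\Big|\le\frac{Ch|f_1|_*}k.$$

The unadjusted bias is thus $O(h/k)$. The adjustment is driven by $\int_K^{K_1}f_1$, which is of order $h$ and does not fall with $k$.

**Comparison to existing results.** That analyticity permits extrapolation into the window is known from Pollinger (2023), Song (2024) and Goff (2026). The results here show that the original single regression already performs both extrapolations, and they locate the point where it joins them. They are compatible with the nonidentification result of Blomquist et al. (2021), which leaves the density unrestricted. Huang (2026) obtains minimax rates for shrinking kinks with an exactly observed atom, where no polynomial is needed to measure the mass.

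## 4 Estimation and Inference

In this section the design and the densities are fixed, and $k=k_n\to\infty$.

### 4.1 Proportional Adjustment and the Elasticity

Define

$$\lambda=\frac{F_1(K_1)-F_1(K_*)}{F_1(b)-F_1(K_1)}>0,\qquad \hat\theta_k=\frac{\hat B_k/\hat p_k(K)}{K\log\{(1-\tau_0)/(1-\tau_1)\}}.$$

**Theorem 4.** *Let Assumptions 1–3 hold, with $k\to\infty$ and $e^{2\gamma k}/n\to0$.*

*(i) In probability,*

$$\hat B_k\to B(K_*),\qquad \hat B_k^{\rm adj}\to\frac{B(K_*)}{1+\lambda}=B(K_*)\,\frac{F_1(b)-F_1(K_1)}{F_1(b)-F_1(K_*)}.$$

*(ii) If $\lambda<1$, iteration (3) converges with probability tending to one. If $\lambda>1$ and $B(K_*)\ne0$, it diverges with probability tending to one.*

*(iii) Suppose that $K_*=K>0$ and the model is isoelastic. Let $\rho$ be the density of $\log(Y^*(0)/K)$. Then, in probability,*

$$\hat\theta_k\to\theta_0\,\frac{\Delta^{-1}\int_0^\Delta\rho}{\{\rho(0)+\rho(\Delta)\}/2}.$$

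Kleven (2016) remarks that the adjustment can introduce bias when the distribution is flat. Part (i) gives the size of the bias for general analytic densities. Its direction agrees with the negative bias in the simulations of Song (2024).

If $\rho$ is twice continuously differentiable on $[0,\Delta]$, the relative error in part (iii) is at most

$$\frac{\Delta^2\max_{[0,\Delta]}|\rho''|}{6\{\rho(0)+\rho(\Delta)\}}.$$

Inserting the true $B(K)$ and $f_0(K)$ into $\hat\theta_k$ instead gives the relative error $\Delta\rho'(0)/\{2\rho(0)\}+O(\Delta^2)$. The unadjusted polynomial therefore reproduces, on the logarithmic scale, the trapezoidal approximation of Saez (2010). It is still not consistent for $\theta_0$ in general.

### 4.2 Confidence Intervals

Let $\nu_k=\sum_{j<k}(\int_WP_j)P_j$ and $s_k=\mathbf 1_W-\nu_k\mathbf 1_S$, so that $\hat B_k=\mathbb P_n[s_k]$. Let $\sigma_k^2$ and $\hat\sigma_k^2$ be the population and sample variances of $s_k(Y)$. The Wald interval is $\hat B_k\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma_k/\sqrt n$. Put

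$$T_n=2\gamma k-\log n.$$

**Theorem 5.** *Let Assumptions 1–3 hold, with $k\to\infty$ and $k=O(\log n)$.*

*(i) $\sigma_k^2\asymp e^{2\gamma k}/k$, and $\sqrt n(\hat B_k-B_k)/\hat\sigma_k\Rightarrow N(0,1)$.*

*(ii) $\hat B_k\to B(K_*)$ in probability if and only if $T_n-\log\log n\to-\infty$. The interval's length tends to zero in probability under exactly the same condition.*

*(iii) Suppose that the design is symmetric and $f_0'(K)\ne f_1'(K)$. The coverage of $B(K)$ tends to $1-\alpha$ if and only if $T_n+\log\log n\to\infty$. It tends to zero if and only if $T_n+\log\log n\to-\infty$. Moreover, $\hat B_k-B(K)$ is not $o_P(1/\log n)$.*

In the setting of part (iii), the interval is both valid and shrinking exactly when

$$\log\log n-|2\gamma k-\log n|\to\infty.$$

For $h/H=0.15$ and $n=10^5$, the center $\log n/(2\gamma)$ of this band is about 38, far above customary orders.

**Proposition 1.** *Under the assumptions of Theorem 5, suppose that bins of common width $\delta=O(n^{-1/3})$ partition $S_0$, $W$ and $S_1$. Compute $\hat B_k$ and $\hat A_k$ by regressing bin frequencies on a polynomial of order $k$ in the bin centers. The results differ from the unbinned versions by $o_P(\sigma_k/\sqrt n)$.*

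## 5 Conclusion

Under Assumptions 1–3, one polynomial of growing degree learns two counterfactual densities and joins them at a point fixed by the design. When that point is the cutoff, the unadjusted estimator recovers the bunching mass and the proportional adjustment attenuates it. This favors symmetric designs without the adjustment. Convergence is generally only logarithmic, so the results do not support conventional confidence intervals at customary degrees. They also do not replace structural methods such as Song's for exact inference on $\theta_0$.

# Appendix

## A Technical Lemmas and Proofs

### A.1 Lemmas

For $\zeta\notin S$, let $Q_j(\zeta)=\int_SP_j(t)(\zeta-t)^{-1}dt$. The Christoffel–Darboux formula gives

$$R_k(y,\zeta):=1-(\zeta-y)\sum_{j<k}P_j(y)Q_j(\zeta)=\kappa_k\{P_k(y)Q_{k-1}(\zeta)-P_{k-1}(y)Q_k(\zeta)\},\tag{A.1}$$

where $\kappa_k=\int_StP_k(t)P_{k-1}(t)\,dt$ is bounded in $k$.

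Near $K_*$, $G$ is the real part of a holomorphic function that is real on $W$. By (G1), its expansion begins $\gamma-(z-K_*)^2/(2v)$. Hence, for small $\varepsilon>0$, there is a conformal map $Z$ of the disc $|x|<3\varepsilon$ into $\mathbb C\setminus S$, real on the real axis, with

$$Z(0)=K_*,\qquad Z'(0)=\sqrt v,\qquad G(Z(x))=\gamma-\operatorname{Re}(x^2)/2.$$

Let $W_\varepsilon=Z([-\varepsilon,\varepsilon])$. By (G1), $G\le\gamma-\varepsilon^2/2$ on $W\setminus W_\varepsilon$.

**Lemma A.1.** *Let $p$ be a polynomial of degree at most $k$.*

*(i) $|p(z)|\le C(k+1)e^{kG(z)}\|p\|$ for all $z\in\mathbb C$.*

*(ii) On each compact subset of $\mathbb C\setminus S$, $|p|\le Ce^{kG}\|p\|$ and $|Q_k|\le Ce^{-kG}$.*

**Lemma A.2.** *Uniformly in $k\ge1$ and complex $|x|,|w|\le\varepsilon$,*

$$R_k(Z(x),Z(w))=e^{k(w^2-x^2)/2}\{1+O(|w-x|)\}.$$

**Lemma A.3.** *For $k\ge1$, (i) $\sup_W|P_k|\ge ck^{-1/2}e^{\gamma k}$, and (ii) $\|\nu_k\|\asymp k^{-1/2}e^{\gamma k}$.*

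For the last lemma, put $\psi_0(s)=\Phi(s)-\mathbf 1\{s>0\}$ and $\psi_1(s)=\Phi'(s)+s\psi_0(s)$.

**Lemma A.4.** *Let $g_d$ be holomorphic near $\overline\Omega_d$. Set $g=g_0$ on $[a,K_*)$ and $g=g_1$ on $(K_*,b]$. Let $J$ and $J'$ be the value and derivative of $g_1-g_0$ at $K_*$. For sufficiently small $\varepsilon$, $\Pi_kg-g=O(e^{-ck})$ on $W\setminus W_\varepsilon$. Uniformly in real $0<|x|\le\varepsilon$,*

$$(\Pi_kg-g)(Z(x))=J\psi_0(\sqrt kx)+O(k^{-1/2}e^{-kx^2/2}+e^{-ck}).\tag{A.2}$$

*Moreover, $\int_W(\Pi_kg-g)=O(1/k)$. If $J=0$, this integral equals $vJ'/(2k)+O(k^{-3/2})$.*

### A.2 Proofs of Lemmas

**Proof of Lemma A.1.** Expanding $p$ in Legendre polynomials on each $S_d$ gives $\sup_S|p|\le C(k+1)\|p\|$. The maximum principle for $\log|p|-kG$ then gives (i).

For (ii), let $\Psi$ be holomorphic off $S$ and $O(|z|^m)$ at infinity, with $m\in\mathbb Z$. Suppose that $|\Psi|$ extends continuously to $S$. The function $(|\Psi|e^{-mG})^{1/2}$ is bounded and subharmonic off $S$. It is therefore at most the integral of $|\Psi|^{1/2}$ against harmonic measure.

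By Harnack's inequality, harmonic measure at the points of a compact set is at most a constant times harmonic measure at infinity. The latter has a density in $L^{4/3}(S)$ by (G1). Hölder's inequality now gives $|\Psi|\le Ce^{mG}\|\Psi\|$ on the compact set, with $C$ independent of $m$ and $\Psi$.

Apply this to $\Psi=p$ with $m=k$, and to $\Psi=qQ_k$ with $m=3-k$. To justify the second choice, note that orthogonality gives $Q_k=O(|z|^{-k-1})$. Also, $Q_k$ differs from $P_k(z)\int_S(z-t)^{-1}dt$ by a polynomial. Its boundary values from the two sides of $S$ are thus conjugate and continuous, except for logarithmic singularities at the zeros of $q$. Their $L^2(S)$ norms are bounded in $k$, by the Plemelj formula and the $L^2$ boundedness of the Hilbert transform. ∎

**Proof of Lemma A.2.** By (A.1) and Lemma A.1(ii), the holomorphic function $e^{k(x^2-w^2)/2}R_k(Z(x),Z(w))$ is bounded on $|x|,|w|\le2\varepsilon$, uniformly in $k$. It equals one when $x=w$. Cauchy's estimate bounds its derivatives on $|x|,|w|\le\varepsilon$. ∎

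**Proof of Lemma A.3.** By orthogonality, $P_k(y)Q_k(y)=\int_SP_k(t)^2(y-t)^{-1}dt$. On $W$, the derivative of this function is at most $-(b-a)^{-2}$. Hence $|P_kQ_k|\ge ck^{-1/2}$ at one of the points $K_*$ and $Z(\varepsilon k^{-1/2})$. At both points, $|Q_k|\le Ce^{-\gamma k}$. This proves (i).

Next, $\|\nu_k\|$ is the maximum of $\int_Wp$ over polynomials of order $k$ with $\|p\|=1$. Use Lemma A.1(ii) on $W_\varepsilon$ and Lemma A.1(i) on the rest of $W$. This gives

$$\|\nu_k\|\le Ce^{\gamma k}\Big(\int_{-\varepsilon}^\varepsilon e^{-kx^2/2}dx+ke^{-k\varepsilon^2/2}\Big)\le Ck^{-1/2}e^{\gamma k}.$$

For the lower bound, take $p=R_{k-1}(\cdot,K_*)$, which has order $k$. By (A.1), $\|p\|\le Ce^{-\gamma k}$. Hence $p$ is exponentially small on $W\setminus W_\varepsilon$, and Lemma A.2 gives $\int_Wp=\sqrt{2\pi v/k}+O(1/k)$. This proves the bound for large $k$. For the remaining $k$, use $\|\nu_k\|\ge\|\nu_1\|>0$. ∎

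**Proof of Lemma A.4.** Let $\Gamma=\{G=\gamma+\varepsilon^2/2\}$, and let $L=\{Z(it):|t|\le\varepsilon\}$ be oriented upward. The arc $L$ cuts the interior of $\Gamma$ into Jordan domains $D_0\supset\Omega_0$ and $D_1\supset\Omega_1$. By (G2), $\overline D_d$ decreases to $\overline\Omega_d$ as $\varepsilon\downarrow0$. Choose $\varepsilon$ so that $g_d$ is holomorphic near $\overline D_d$.

Cauchy's formula gives

$$g(y)=\frac1{2\pi i}\sum_d\oint_{\partial D_d}\frac{g_d(\zeta)}{\zeta-y}\,d\zeta,\qquad y\in[a,b]\setminus\{K_*\}.$$

Applying $\Pi_k$ under the integral and using (A.1),

$$(\Pi_kg-g)(y)=-\frac1{2\pi i}\sum_d\oint_{\partial D_d}\frac{g_d(\zeta)R_k(y,\zeta)}{\zeta-y}\,d\zeta.$$

On these contours, Lemma A.1 gives $|R_k(y,\zeta)|\le Cke^{k(G(y)-G(\zeta))}$. The arcs of $\Gamma$ therefore contribute $O(e^{-ck})$, uniformly in $y\in W$. What remains is

$$\frac1{2\pi i}\int_L\frac{(g_1-g_0)(\zeta)R_k(y,\zeta)}{\zeta-y}\,d\zeta.$$

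Since $G\ge\gamma$ on $L$, this is also $O(e^{-ck})$ for $y\in W\setminus W_\varepsilon$.

For $y=Z(x)$, substitute $\zeta=Z(it)$. We have $Z'(w)/\{Z(w)-Z(x)\}=(w-x)^{-1}+O(1)$. By Lemma A.2, the last integral equals

$$\frac{e^{-kx^2/2}}{2\pi}\int_{-\varepsilon}^\varepsilon\big\{J+it\sqrt vJ'+O(t^2)\big\}\Big\{\frac1{it-x}+O(1)\Big\}e^{-kt^2/2}dt.$$

Because $|it-x|\ge|t|$, the product of the braces is $J/(it-x)+O(1)$. If $J=0$, it is $\sqrt vJ'\,it/(it-x)+O(|t|)$. Extending the integral of either main term to $\mathbb R$ costs $O(e^{-ck})$.

For real $s\ne0$,

$$\frac{e^{-s^2/2}}{2\pi}\int_{\mathbb R}\frac{e^{-t^2/2}}{it-s}\,dt=\psi_0(s),\qquad \frac{e^{-s^2/2}}{2\pi}\int_{\mathbb R}\frac{it\,e^{-t^2/2}}{it-s}\,dt=\psi_1(s).$$

The first identity follows for $s>0$ from $(s-it)^{-1}=\int_0^\infty e^{-r(s-it)}dr$, and both sides are odd. The second follows from the first. Rescaling $t$ proves (A.2). When $J=0$, it gives

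$$(\Pi_kg-g)(Z(x))=J'\sqrt{v/k}\,\psi_1(\sqrt kx)+O(k^{-1}e^{-kx^2/2}+e^{-ck}).$$

Finally, integrate both expansions with $dy=\{\sqrt v+O(|x|)\}dx$. The claims follow because $\psi_0$ is odd and $\int_{\mathbb R}\psi_1=1/2$. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** Apply Lemma A.4 with $g_d=f_d$, so that $J=B'(K_*)$ and $J'=B''(K_*)$. For $y\ne K_*$,

$$(1-\Phi_k)f_0+\Phi_kf_1-g=B'(y)\,\psi_0\big((y-K_*)\sqrt{k/v}\big).$$

This is exponentially small on $W\setminus W_\varepsilon$. At $y=Z(x)$, we have $B'(y)=J+O(|x|)$ and $(y-K_*)/\sqrt v=x+O(x^2)$. The right side therefore differs from $J\psi_0(\sqrt kx)$ by

$$O\big((|x|+\sqrt kx^2)e^{-ckx^2}\big)=O(k^{-1/2}).$$

Together with (A.2), this proves (i). The point $K_*$ is covered by continuity.

By (1), $B_k=B(K_*)-\int_W(\Pi_kg-g)$. Let $\iota(y)=\mathbf 1\{y>K_*\}$ and $d_k=k\int_W(\Pi_k\iota-\iota)$. Lemma A.4 shows that $d_k$ is bounded. The function $g-J\iota$ has no jump, so the last claim of that lemma gives (ii). In a symmetric design, $\iota-1/2$ and its projection are odd about $K$, so $d_k=0$. ∎

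**Proof of Theorem 2(i).** Suppose that $\limsup_k(\sup_W|p_k|)^{1/k}\le1$. Since $\langle f,P_k\rangle P_k=p_{k+1}-p_k$, Lemma A.3(i) gives

$$\limsup_k|\langle f,P_k\rangle|^{1/k}\le e^{-\gamma}.$$

By Lemma A.1(i), $p_k$ converges locally uniformly on $\Omega_0\cup\Omega_1$. The limit is holomorphic, and it equals $f_d$ on $S_d$ because $p_k\to f$ in $L^2(S)$. This proves the second claim.

By Assumption 2 and the identity theorem, the limit equals $f_d$ on all of $\Omega_d\cap[a,b]$. If the $p_k$ are uniformly bounded on $W$, dominated convergence and (1) give $B_k\to B(K_*)$. ∎

**Reduction in symmetric designs.** The next two proofs use the same change of variable. Put $K=0$ and define

$$\bar f(t)=\frac{f_0(-t)+f_1(t)}2,\qquad \varphi(u)=\bar f(\sqrt u),\qquad N=\lceil k/2\rceil.$$

Let $\varphi_N$ be the least-squares fit of order $N$ to $\varphi$ on $[h^2,H^2]$, with weight $u^{-1/2}$. Since $\Pi_k$ commutes with reflection, the even part of $p_k(t)$ is $\varphi_N(t^2)$. Therefore

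$$B_k-B(K)=2\int_0^h(\varphi-\varphi_N)(t^2)\,dt,\qquad p_k(K)=\varphi_N(0).\tag{A.3}$$

**Proof of Theorem 2(ii).** Write $P_{2j}(t)=\pm\pi_j(t^2)$, with $\pi_j(0)>0$. The $\pi_j$ are orthonormal for the weight $u^{-1/2}$ on $[h^2,H^2]$. Their zeros lie in $(h^2,H^2)$ and interlace. Let $c_j$ be the coefficients of $\varphi$ in this basis, and set

$$I_j=2\int_0^h\pi_j(t^2)dt,\qquad M_m=\sum_{j\le m}c_jI_j,\qquad M=2\int_0^h\varphi(t^2)dt.$$

We prove that $\liminf_m M_m\le M$ for every real function $\varphi$ that is continuous on $[0,H^2]$ and real-analytic on $(0,H^2]$. Applied to $\pm\varphi$, this gives the claim for $B_k$ by (A.3).

We may assume that $(M_m)$ is bounded below. Adding a constant to $\varphi$ shifts $M$ and every $M_m$ equally, so we may assume that $M_m\ge0$ for all $m$.

*Step 1: Signs.* Let $r_j=\pi_{j+1}/\pi_j$. By interlacing, $r_j(u)/(H^2-u)$ is a positive multiple of a product of factors $(x-u)/(x'-u)$ with $h^2<x<x'$. It is therefore positive and decreasing on $[0,h^2]$. For $0\le u'<u\le h^2$ and $\beta=(H^2-u)/(H^2-u')<1$, we obtain

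$$r_j(u)\le\beta r_j(u'),\qquad \pi_j(u)\le\beta^j\pi_j(u').\tag{A.4}$$

Let $\ell_j(s)=2I_j^{-1}\int_s^h\pi_j(t^2)dt$. For fixed $s\in(0,h)$, (A.4) gives

$$\ell_j(s)\le\frac{2h\,\pi_j(s^2)}{s\,\pi_j(s^2/4)}\to0.$$

The ratio $I_{j+1}/I_j$ is the mean of $r_j(t^2)$ under the density $2\pi_j(t^2)/I_j$ on $(0,h)$. It therefore equals $r_j(u_j)$ for a unique $u_j\in(0,h^2)$. This mean is at least $\{1-\ell_j(s/2)\}r_j(s^2/4)$, which exceeds $r_j(s^2)$ for large $j$ by (A.4). Hence $u_j\to0$.

Define

$$\chi_j=\frac{\pi_j}{I_j}-\frac{\pi_{j+1}}{I_{j+1}}=\frac{\pi_j}{I_{j+1}}\{r_j(u_j)-r_j\}.$$

This polynomial has degree $j+1$. It is negative on $[0,u_j)$ and positive on $(u_j,h^2]$. It also alternates in sign at the $j+1$ zeros of $\pi_{j+1}$. Thus

$$\chi_j(u)=C_j(u-u_j)\prod_{i=1}^j(z_{ij}-u),\qquad C_j>0,\quad z_{ij}>h^2.\tag{A.5}$$

*Step 2: A local expansion.* By Lemmas A.1(i) and A.3(i), $\pi_j(0)=\sup_W|P_{2j}|=e^{2\gamma j+o(j)}$. On $[0,h]$,

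$$(1-t^2/h^2)^j\le\pi_j(t^2)/\pi_j(0)\le1,$$

so $I_j=e^{2\gamma j+o(j)}$ as well.

Since $\varphi$ is analytic on $[h^2,H^2]$, Bernstein's theorem on geometric polynomial approximation gives $|c_j|\le Ce^{-\eta j}$ for some $\eta\in(0,2\gamma)$. Both $M_j/I_j$ and $M_j/I_{j+1}$ are then at most $e^{-\eta j+o(j)}$. By Lemma A.1(i), $|\pi_j|\le Ce^{\eta j/2}$ on a complex neighborhood of $[h^2,H^2]$.

Summation by parts gives $\sum_{j\le m}c_j\pi_j=\sum_{j<m}M_j\chi_j+M_m\pi_m/I_m$. Hence, uniformly on a disc about $h^2$,

$$\varphi(u)=\sum_{j\ge0}M_j\chi_j(u).\tag{A.6}$$

*Step 3: Continuation to $(0,h^2]$.* Fix $u_\circ\in(0,h^2)$, and choose $j_0$ so that $u_j<u_\circ$ for $j\ge j_0$. For such $j$, (A.5) gives

$$\frac{\chi_j(u)}{u-u_\circ}=C_j\Big(1+\frac{u_\circ-u_j}{u-u_\circ}\Big)\prod_{i=1}^j(z_{ij}-u).$$

This is a power series in $\xi=h^2-u$ with nonnegative coefficients, convergent for $|\xi|<h^2-u_\circ$. Consider

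$$V(u)=\frac{\varphi(u)-\sum_{j<j_0}M_j\chi_j(u)}{u-u_\circ}.$$

By (A.6), its Taylor coefficients in $\xi$ are the sums over $j\ge j_0$ of those of $M_j\chi_j(u)/(u-u_\circ)$. They are therefore nonnegative.

Pringsheim's theorem states that a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Since $V$ is real-analytic on $(u_\circ,h^2]$, its series has radius at least $h^2-u_\circ$ and represents $V$ on that interval. Tonelli's theorem lets us exchange the two sums. Thus (A.6) holds on $(u_\circ,h^2]$, where all its terms with $j\ge j_0$ are nonnegative.

*Step 4: Conclusion.* Given $s\in(0,h)$, take $u_\circ<s^2$ and integrate (A.6) term by term:

$$2\int_s^h\varphi(t^2)dt=\sum_{j\ge0}M_j\{\ell_j(s)-\ell_{j+1}(s)\}.$$

The $j$th weight is $2\int_s^h\chi_j(t^2)dt$. It is nonnegative, because $\chi_j(t^2)$ has integral zero on $(0,h)$ and changes sign once, from negative to positive. The weights sum to $\ell_0(s)=1-s/h$, and each tends to zero as $s\downarrow0$. Letting $s\downarrow0$ gives $M\ge\inf_{j\ge m}M_j$ for every $m$, as required.

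For $p_k(K)$, repeat the argument with $I_j=\pi_j(0)$, so that $M_m=\varphi_{m+1}(0)$, and with $M=\varphi(0)$. Now $u_j=0$. Formula (A.5) and Steps 2 and 3 are unchanged. For $u\in(0,h^2]$, the weights $\chi_j(u)$ in (A.6) are nonnegative and sum to one by (A.4). Each tends to zero as $u\downarrow0$. Hence $\varphi(0)\ge\liminf_m M_m$. ∎

**Proof of Theorem 3.** Rescale so that $H=1$. The function $\varphi$ is bounded and holomorphic on the disc $|u|<4$ slit along the nonpositive axis. Cauchy's formula gives

$$\varphi(u)=\varphi^{\rm reg}(u)-\frac2\pi\int_0^2\frac{s\operatorname{Im}\bar f(is)}{u+s^2}\,ds,$$

where $\varphi^{\rm reg}$ is the Cauchy integral over $|u|=4$. It is real on $[0,1]$, and on $|u|\le3$ it is holomorphic and bounded by $C(|f_0|_*+|f_1|_*)$. The odd part of $\bar f$ is half that of $f_1-f_0$. Schwarz's lemma therefore gives $|\operatorname{Im}\bar f(is)|\le s|f_1-f_0|_*/4$.

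The least-squares residual of $\varphi^{\rm reg}$ is orthogonal to all polynomials of order $N$, so it has at least $N$ zeros in $[h^2,1]$. The interpolation remainder formula and Cauchy's estimate bound it on $[0,1]$ by $C2^{-N}(|f_0|_*+|f_1|_*)$.

The residual of $(u+s^2)^{-1}$ has the form $r(u)/(u+s^2)$, where $\deg r\le N$ and $r(-s^2)=1$. By the normal equations,

$$r(u)=\prod_{i=1}^N\frac{x_i-u}{x_i+s^2},$$

where $x_1<\dots<x_N$ are the zeros of the $N$th orthogonal polynomial for the decreasing weight $u^{-1/2}(u+s^2)^{-1}$ on $[h^2,1]$.

Markov's comparison theorem states that multiplying a positive continuous weight by an increasing function moves every zero to the right (Szegő, 1975, Theorem 6.12.2). Comparison with the Chebyshev weight $\{(u-h^2)/(1-u)\}^{1/2}$ gives

$$x_i\le h^2+(1-h^2)\sin^2\frac{i\pi}{2N+1}\le h^2+\frac{4i^2}{N^2}.$$

Put $\Lambda=\sum_{i=1}^N(h^2+4i^2/N^2)^{-1}$. For $0\le t\le h$, it follows that $0\le r(t^2)\le e^{-\Lambda t^2}/(1+\Lambda s^2)$. Since $s^2/(t^2+s^2)\le1$, the integral over the slit contributes to (A.3) at most

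$$C|f_1-f_0|_*\int_0^h\!\!\int_0^\infty\frac{e^{-\Lambda t^2}}{1+\Lambda s^2}\,ds\,dt\le C|f_1-f_0|_*\min\{h\Lambda^{-1/2},\Lambda^{-1}\}.$$

If $Nh\le1$, the first term of the sum gives $\Lambda\ge N^2/5$. If $Nh>1$, the terms with $i\le Nh$ give $\Lambda\ge N/(10h)$. In both cases the minimum is at most $10h/N$. This proves the first bound. The argument did not use positivity of the densities, and applying it to the pair $(0,f_1)$ proves the second. ∎

**Proof of Theorem 4.** Since $f$ is bounded, $\hat B_k$ and $\hat A_k$ have variances at most $C(1+\|\nu_k\|^2)/n$. This tends to zero by Lemma A.3(ii). By Lemma A.1(ii), the variance of $\hat p_k(K)$ is at most

$$\frac Cn\sum_{j<k}P_j(K)^2\le\frac{Ce^{2\gamma k}}n\to0.$$

Theorem 1 gives $B_k\to B(K_*)$. Lemma A.4, applied to $(0,f_1)$, gives $A_k\to F_1(K_1)-F_1(K_*)$. Hence $\hat\lambda_k\to\lambda$ in probability, which proves (i). Part (ii) follows from $\hat B^{(s)}=\hat B_k\sum_{i<s}(-\hat\lambda_k)^i$.

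When $K_*=K$, Theorem 1(i) gives $p_k(K)\to\{f_0(K)+f_1(K)\}/2$. In the isoelastic model, $B(K)=\int_0^\Delta\rho$, $Kf_0(K)=\rho(0)$ and $Kf_1(K)=\rho(\Delta)$. Substitution proves (iii). ∎

**Proof of Theorem 5.** We have

$$\sigma_k^2=\mathbb P(Y\in W)+\int_S\nu_k^2f-B_k^2.$$

The density $f$ is bounded above and away from zero on $S$, and $B_k$ is bounded. Lemma A.3(ii) therefore gives the order of $\sigma_k^2$.

By Lemma A.1(i), the standardized variable $(s_k(Y)-B_k)/\sigma_k$ is bounded by $Ck$. Its absolute third moment is $O(k)$ and its fourth moment is $O(k^2)$. Since $k^2/n\to0$, Lyapunov's theorem gives

$$U_n:=\sqrt n(\hat B_k-B_k)/\sigma_k\Rightarrow N(0,1),$$

and Chebyshev's inequality gives $\hat\sigma_k/\sigma_k\to1$ in probability. This proves (i).

In deciding whether $T_n\pm\log k$ tends to $+\infty$ or $-\infty$, we may replace $\log k$ by $\log\log n$. Indeed, the two differ by $O(1)$ when $2\gamma k\ge\frac12\log n$. Otherwise $T_n<-\frac12\log n$ dominates both.

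Now $\hat B_k-B(K_*)=o(1)+U_n\sigma_k/\sqrt n$, and $\sigma_k^2/n\asymp e^{T_n}/k$. This proves (ii).

In part (iii), Theorem 1 gives $|B_k-B(K)|\asymp1/k$ for large $k$. The standardized bias $\mu_n=\sqrt n\,|B_k-B(K)|/\sigma_k$ thus satisfies $\mu_n^2\asymp e^{-T_n}/k$. Along any subsequence with $\mu_n\to\mu\in[0,\infty]$, the coverage tends to

$$\Phi(z-\mu)-\Phi(-z-\mu),\qquad z=\Phi^{-1}(1-\alpha/2).$$

This equals $1-\alpha$ only at $\mu=0$, and zero only at $\mu=\infty$. Finally, $U_n$ has the sign of the bias with probability tending to $1/2$. On that event, $|\hat B_k-B(K)|\ge c/\log n$. ∎

**Proof of Proposition 1.** Let $\mathcal A$ be the orthogonal projection on $L^2(S)$ that averages over bins, and let $\mathcal N=I-\mathcal A$. Integration over a sliding interval of width $\delta$ is a bijection on polynomials of order $k$. The fitted frequencies are therefore the bin integrals of a polynomial $\tilde p$ of order $k$, and their sum over the window is $\int_W\tilde p$.

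For every $p$ of order $k$, the binned and unbinned normal equations read $\langle\mathcal A\tilde p,\mathcal Ap\rangle=\mathbb P_n[\mathbf 1_S\mathcal Ap]$ and $\langle\hat p_k,p\rangle=\mathbb P_n[\mathbf 1_Sp]$. Together they give

$$\langle\mathcal A(\tilde p-\hat p_k),\mathcal Ap\rangle=\langle\mathcal N(\hat p_k-f),\mathcal Np\rangle-(\mathbb P_n-\mathbb P)[\mathbf 1_S\mathcal Np].$$

The Poincaré inequality and the $L^2$ Markov inequality $\|p'\|\le Ck^2\|p\|$ give $\|\mathcal Np\|\le C\delta k^2\|p\|$. In particular, $\|\mathcal Ap\|^2\ge\|p\|^2/2$ for large $n$. Also, $\|\mathcal Nf\|=O(\delta)$ and $\|\hat p_k\|=O_P(1)$. Expanding $p$ in $P_0,\dots,P_{k-1}$ bounds the last term by $\|p\|\,O_P(\delta k^{5/2}n^{-1/2})$, uniformly in $p$.

Taking $p=\tilde p-\hat p_k$ yields

$$\|\tilde p-\hat p_k\|=O_P(\delta^2k^4+\delta k^{5/2}n^{-1/2})=o_P(n^{-1/2}).$$

Thus $|\int_W(\tilde p-\hat p_k)|\le\|\nu_k\|\,\|\tilde p-\hat p_k\|=o_P(\sigma_k/\sqrt n)$. Replacing $\mathbf 1_S$ by $\mathbf 1_{S_1}$ and $f$ by $f\mathbf 1_{S_1}$ gives the claim for $\hat A_k$. ∎
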